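\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand\X{\mathbb{X}}
\newcommand{\myparagraph}[1]{\par\vspace*{0.1in}\noindent{\bf #1~}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\title{Parameter-free denoising: A short proof by a monotone potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of a hidden compact set $K$ in a metric space may contain outliers far from $K$. Buchet, Dey, Wang and Wang gave an algorithm that removes them without any input parameter. They proved that, under a uniformity condition, its output is within Hausdorff distance $(87+16\sqrt2)\epsilon$ of $K$, where $\epsilon$ measures the quality of the sample. We give a short, self-contained proof of this theorem. The main observation is that a certain weighted distance to the surviving points never increases during the run, whatever the input, and that it ends as the ordinary distance to the output. The proof lowers the constant to $67+12\sqrt2$, which is optimal for this algorithm in general metric spaces.
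\end{abstract}

\section{Introduction}

A single outlier can put a point set arbitrarily far, in the Hausdorff distance, from the ground truth $K$ that it samples. The usual remedies ask the user for a noise model, or for a density estimator and a threshold. The algorithm {\sf ParfreeDeclutter} of Buchet, Dey, Wang and Wang~\cite{BDWW} asks for neither. It measures density by the $k$-distance of Chazal, Cohen-Steiner and M\'erigot~\cite{CCM} and runs through the powers of two $k$ in decreasing order. Each round selects a sparse set of centers (\emph{decluttering}) and keeps only the points near them (\emph{resampling}).

The main theorem of~\cite{BDWW}, Theorem~4.1 there, assumes a good sample for one unknown value $k=2^{i_0}$ and a uniform one for the larger values. It concludes that the output is Hausdorff close to $K$. The difficulty is that the algorithm goes on deleting points after round $i_0$, at scales where nothing is assumed.

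The original proof, the only one we know of, first establishes a Hausdorff guarantee for decluttering alone. It then shows that the early rounds preserve the sampling conditions and that round $i_0$ removes the outliers. The late rounds are controlled by an induction with three cases: a point survives and its $k$-distance does not grow, it is deleted, or it survives and its $k$-distance grows. The third case is reduced to the second through a deleted neighbor, and the recurrence closes with the constant $(18+17\sqrt2)/4$.

\myparagraph{New work.}
We avoid following the fate of each point through the late rounds. Let $P_i$ be the set that enters the round with $k=2^i$, let $r_i$ be its $k$-distance, and consider the potential
\[
F_i(x)=\min_{y\in P_i}\bigl(d(x,y)+3r_i(y)\bigr).
\]
A minimizer $y$ cannot have a much denser center nearby, since that center would give a smaller value. Thus minimality supplies the uniformity that is missing from the hypotheses. It follows that $y$ survives along with its nearest neighbors, and so $F_{i-1}\le F_i$. As $F_0$ is the distance to the output, this settles all the late rounds. The two hard cases of the original induction do not arise, and there is no recurrence to solve.

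What remains is brief. For the early rounds we track one inclusion of sets, and for the outliers we use one inequality that can be read off the greedy rule. No intermediate Hausdorff guarantee is needed. Sections~\ref{sec:prelim}--\ref{sec:parfree} contain the whole proof and rely on no outside result. Appendix~\ref{app:sharp}, which the proof does not use, shows that the resulting constant cannot be improved.

\myparagraph{Remark.}
The algorithms and sampling conditions are those of~\cite{BDWW}. So is the idea behind our Lemma~\ref{lem:early}, that uniformity protects the nearest neighbors of points of $K$. Claim~\ref{claim:basic}(c) follows from their Lemma~4.2, and Lemma~\ref{lem:greedy}(ii) isolates the comparison made in their Lemma~3.2. Greedy rules of the same kind appear earlier in the facility location algorithm of Mettu and Plaxton~\cite{MP} and in the density nets of Chan, Dinitz and Gupta~\cite{CDG}. Distances to a sample weighted by its own $k$-distance were used for persistent homology by Buchet, Chazal, Oudot and Sheehy~\cite{BCOS} and, in additive form, by Anai et al.~\cite{Anai}. Finding a well-behaved point by minimizing with a distance penalty is the idea of Ekeland's variational principle~\cite{Ekeland}. Our contribution is the monotonicity of $F_i$ along the algorithm and the proof built on it.

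\section{Preliminaries}\label{sec:prelim}

Throughout, $(\X,d)$ is a metric space, $K\subseteq\X$ is compact, $P\subseteq\X$ is finite, and both are nonempty. Balls $B(x,\rho)$ are closed. The Hausdorff distance $\delta_H(S,K)$ is the larger of $\sup_{z\in S}d(z,K)$ and $\sup_{x\in K}d(x,S)$.

\begin{definition}[\cite{CCM}]
Let $S\subseteq\X$ be finite and $1\le k\le|S|$. For $x\in\X$, list $S$ as $s_1,s_2,\dots$ by increasing distance from $x$, breaking ties arbitrarily. We call $s_1,\dots,s_k$ the \emph{$k$ nearest neighbors} of $x$ in $S$; they include $x$ if $x\in S$. The \emph{$k$-distance} is
$d_{S,k}(x)=\bigl(\frac1k\sum_{j=1}^k d(x,s_j)^2\bigr)^{1/2}$.
\end{definition}

\begin{claim}\label{claim:basic}
The $k$-distance has the following standard properties.
\begin{itemize}
\item[(a)] It is $1$-Lipschitz.
\item[(b)] It is at least $d(x,S)$, and it does not decrease when $k$ grows or $S$ shrinks.
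\item[(c)] For even $k$, the $k/2$ nearest neighbors of $x$ in $S$ lie within $2d_{S,k}(x)$ of $x$.
\end{itemize}
\end{claim}
\begin{proof}
The value $d_{S,k}(x)$ is the minimum of $(\frac1k\sum_{s\in T}d(x,s)^2)^{1/2}$ over the $k$-subsets $T$ of $S$. Each of these functions of $x$ is $1$-Lipschitz by the triangle inequalities in $\X$ and $\mathbb R^k$, which gives (a). Part (b) is immediate from the definition. For (c), at least half of the $k$ distances are at least $d(x,s_{k/2})$, so $d(x,s_{k/2})\le\sqrt2\,d_{S,k}(x)$.
\end{proof}

\myparagraph{Sampling conditions.}
The three conditions below say that $K$ is densely sampled, that dense regions are close to $K$, and that no part of the sample is much denser than the level guaranteed on $K$.

\begin{definition}[\cite{BDWW}]
For an integer $1\le k\le|P|$ and a number $\epsilon_k\ge0$, consider:
\begin{enumerate}
\item $d_{P,k}(x)\le\epsilon_k$ for all $x\in K$;
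\item $d(x,K)\le d_{P,k}(x)+\epsilon_k$ for all $x\in\X$;
\item $d_{P,k}(p)\ge\epsilon_k/2$ for all $p\in P$.
\end{enumerate}
The set $P$ is an \emph{$\epsilon_k$-noisy sample} of $K$ if Conditions 1 and 2 hold, a \emph{weak uniform $(\epsilon_k,2)$-noisy sample} if 1 and 3 hold, and a \emph{uniform $(\epsilon_k,2)$-noisy sample} if all three hold.
\end{definition}

\section{Decluttering}

The centers of each round are chosen greedily, densest points first.

\medskip
\begin{algorithm}[H]
\caption{{\sf Declutter}$(S,k)$, from~\cite{BDWW}}
\DontPrintSemicolon
$Q\longleftarrow\emptyset$\;
\ForEach{$p\in S$, in nondecreasing order of $d_{S,k}(p)$}{
  \lIf{$Q\cap B(p,2d_{S,k}(p))=\emptyset$}{add $p$ to $Q$}
}
\Return $Q$\;
\end{algorithm}
\medskip

We use two facts about this rule. Neither involves $K$.

\begin{lemma}\label{lem:greedy}
Let $Q$ be the output of {\sf Declutter}$(S,k)$ and let $r=d_{S,k}$. For every $p\in S$,
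\begin{itemize}
\item[(i)] $d(p,Q)\le2r(p)$;
\item[(ii)] $2r(q)\le d(q,p)+2r(p)$ for every $q\in Q$.
\end{itemize}
\end{lemma}
\begin{proof}
Just after $p$ is scanned, $B(p,2r(p))$ contains a selected point $q'$, possibly $p$ itself. This gives (i). Part (ii) is trivial unless $r(q)>r(p)$. In that case $q$ was accepted when $q'$ was already present, so $2r(q)<d(q,q')\le d(q,p)+2r(p)$.
\end{proof}

\section{Parameter-free decluttering}\label{sec:parfree}

The resampling constant is $C=10+2\sqrt2$, and all we need to know about it is that $C\ge12$. With $P_i$ as in the algorithm below, we write
\[
r_i=d_{P_i,2^i}.
\]

\begin{algorithm}[H]
\caption{{\sf ParfreeDeclutter}$(P)$, from~\cite{BDWW}}
\DontPrintSemicolon
$i_*\longleftarrow\lfloor\log_2|P|\rfloor$ and $P_{i_*}\longleftarrow P$\;
\For{$i=i_*,\,i_*-1,\dots,1$}{
  $Q_i\longleftarrow$ {\sf Declutter}$(P_i,2^i)$\;
  $P_{i-1}\longleftarrow P_i\cap\bigcup_{q\in Q_i}B(q,Cr_i(q))$\;
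}
\Return $P_0$\;
\end{algorithm}
\medskip

By Claim~\ref{claim:basic}(c), the $2^{i-1}$ nearest neighbors in $P_i$ of any center survive round $i$. Hence $|P_{i-1}|\ge2^{i-1}$, and all the functions $r_i$ are defined.

\begin{theorem}\label{thm:main}
Let $0\le i_0\le i_*$. Suppose that $P$ is an $\epsilon_{2^{i_0}}$-noisy sample of $K$, and a weak uniform $(\epsilon_{2^i},2)$-noisy sample of $K$ for every $i_0<i\le i_*$. Put $\epsilon=\epsilon_{2^{i_0}}$. Then the output $P_0\subseteq P$ of {\sf ParfreeDeclutter} satisfies
\[
d(x,P_0)\le7\epsilon\quad\text{for all }x\in K,
\qquad
d(z,K)\le(6C+7)\epsilon\quad\text{for all }z\in P_0.
\]
In particular, $\delta_H(P_0,K)\le(67+12\sqrt2)\epsilon$.
\end{theorem}

This contains Theorem~4.1 of~\cite{BDWW}, which also assumes Condition~3 for $k=2^{i_0}$ and has the constant $87+16\sqrt2$. The restriction to indices at most $i_*$ only says that the $k$-distances in the hypotheses exist.

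\paragraph*{Proof of Theorem~\ref{thm:main}.}
Lemma~\ref{lem:early} takes us from the input to round $i_0$, and Lemma~\ref{lem:potential} takes us from there to the output.

\begin{lemma}\label{lem:early}
Assume the hypotheses of Theorem~\ref{thm:main}. For every $x\in K$ there is $p\in P_{i_0}$ with $d(x,p)\le\epsilon$ and $r_{i_0}(p)\le2\epsilon$.
\end{lemma}
\begin{proof}
Order $P$ by distance from $x$ and let $N_i$ consist of the first $2^i$ points. We show that $N_i\subseteq P_i$ for $i=i_*,\dots,i_0$. This is clear for $i_*$. If it holds for some $i>i_0$, then $r_i(x)=d_{P,2^i}(x)\le\epsilon_{2^i}$. Each $z\in N_{i-1}$ lies within $2\epsilon_{2^i}$ of $x$ by Claim~\ref{claim:basic}(c), so $r_i(z)\le3\epsilon_{2^i}$ by (a). Lemma~\ref{lem:greedy}(i) gives $q\in Q_i$ with
\[
d(z,q)\le6\epsilon_{2^i}\le12\,d_{P,2^i}(q)\le12\,r_i(q),
\]
where we used Condition~3 and then $P_i\subseteq P$. Thus $z\in P_{i-1}$, as required.

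The inclusion for $i_0$ gives $r_{i_0}(x)\le\epsilon$. By Claim~\ref{claim:basic}(b) and (a), a point $p$ of $P_{i_0}$ nearest to $x$ has the stated properties.
\end{proof}

The next lemma holds for every input, with no sampling condition.

\begin{lemma}\label{lem:potential}
For $x\in\X$, let $F_i(x)=\min_{y\in P_i}\bigl(d(x,y)+3r_i(y)\bigr)$. Then
\[
d(x,P_0)=F_0(x)\le F_1(x)\le\dots\le F_{i_*}(x).
\]
\end{lemma}
\begin{proof}
The equality holds because $r_0$ vanishes on $P_0$. For $i\ge1$, let $y$ attain $F_i(x)$, and use Lemma~\ref{lem:greedy}(i) to choose $q\in Q_i$ with $d(y,q)\le2r_i(y)$. By minimality,
\[
d(x,y)+3r_i(y)\le d(x,q)+3r_i(q)\le d(x,y)+2r_i(y)+3r_i(q),
\]
so $r_i(y)\le3r_i(q)$. By Claim~\ref{claim:basic}(c), the $2^{i-1}$ nearest neighbors of $y$ in $P_i$, including $y$ itself, lie within $4r_i(y)\le12r_i(q)$ of $q$. They therefore all belong to $P_{i-1}$. Hence $y\in P_{i-1}$ and $r_{i-1}(y)=d_{P_i,2^{i-1}}(y)\le r_i(y)$, which gives $F_{i-1}(x)\le F_i(x)$.
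\end{proof}

\myparagraph{Completing the proof.}
Let $x\in K$ and take $p$ from Lemma~\ref{lem:early}. By Lemma~\ref{lem:potential},
\[
d(x,P_0)\le F_{i_0}(x)\le d(x,p)+3r_{i_0}(p)\le7\epsilon.
\]

Now let $z\in P_0$. If $i_0=0$, Condition~2 already gives $d(z,K)\le\epsilon$. Otherwise $z\in P_{i_0-1}$, so $d(z,q)\le C\rho$ for some $q\in Q_{i_0}$, where $\rho=r_{i_0}(q)$. Let $x$ be a point of $K$ nearest to $q$. Condition~2 and $P_{i_0}\subseteq P$ give $d(q,x)\le\rho+\epsilon$. With $p$ chosen for this $x$ by Lemma~\ref{lem:early}, Lemma~\ref{lem:greedy}(ii) yields
\[
2\rho\le d(q,x)+d(x,p)+2r_{i_0}(p)\le(\rho+\epsilon)+\epsilon+4\epsilon.
\]
Thus $\rho\le6\epsilon$, and $d(z,K)\le C\rho+\rho+\epsilon\le(6C+7)\epsilon$.
\hspace*{\fill}$\blacksquare$

\section{Discussions}

Uniformity enters the proof only once, in the displayed inequality of Lemma~\ref{lem:early}. That lemma is also the only one that needs a large resampling constant. Indeed, keep the factor $\sqrt2$ from the proof of Claim~\ref{claim:basic}(c), and replace the weight $3$ in $F_i$ by $\lambda>2$. A minimizer then satisfies $r_i(y)\le\frac{\lambda}{\lambda-2}r_i(q)$, and the potential is monotone whenever $C\ge(2+\sqrt2)\frac{\lambda}{\lambda-2}$. A suitable weight therefore exists for every $C>2+\sqrt2$. This range includes the value $C=4$ reported in~\cite{BDWW} to work well in practice, although our proof of Lemma~\ref{lem:early} does not extend to that value.

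The example in Appendix~\ref{app:sharp} uses a graph metric, and we do not know the best constant in Euclidean space. We have also not addressed the question, raised in~\cite{BDWW}, of parameter-free guarantees for adaptive samples.

\begin{thebibliography}{9}

\bibitem{Anai}
H.~Anai, F.~Chazal, M.~Glisse, Y.~Ike, H.~Inakoshi, R.~Tinarrage, and Y.~Umeda.
DTM-based filtrations. arXiv:1811.04757, 2018.

\bibitem{BCOS}
M.~Buchet, F.~Chazal, S.~Y. Oudot, and D.~R. Sheehy.
Efficient and robust persistent homology for measures.
\emph{Computational Geometry}, 58:70--96, 2016. arXiv:1306.0039.

\bibitem{BDWW}
M.~Buchet, T.~K. Dey, J.~Wang, and Y.~Wang.
Declutter and resample: Towards parameter free denoising.
In \emph{33rd International Symposium on Computational Geometry}, LIPIcs 77, pages 23:1--23:16, 2017. We follow the numbering of arXiv:1511.05479.

\bibitem{CDG}
T.-H.~H. Chan, M.~Dinitz, and A.~Gupta.
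Spanners with slack.
In \emph{Algorithms -- ESA 2006}. Springer, 2006.

\bibitem{CCM}
F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot.
Geometric inference for probability measures.
\emph{Foundations of Computational Mathematics}, 11:733--751, 2011.

\bibitem{Ekeland}
I.~Ekeland.
On the variational principle.
\emph{Journal of Mathematical Analysis and Applications}, 47:324--353, 1974.

\bibitem{MP}
R.~R. Mettu and C.~G. Plaxton.
The online median problem.
\emph{SIAM Journal on Computing}, 32:816--832, 2003.

\end{thebibliography}

\appendix

\section{Optimality of the constant}\label{app:sharp}

\begin{proposition}
The constant $6C+7=67+12\sqrt2$ in Theorem~\ref{thm:main} cannot be lowered, even if Condition~3 is also assumed for $k=2^{i_0}$.
\end{proposition}

\begin{proof}
Let $m$ be a large power of two, $k=2^{i_0}=m^2$, and $t=1-1/m$. Take three vertices $u,v,q$ and four further disjoint sets of vertices $U,V,W,Z$, of sizes $k-m$, $k-m$, $2k$ and $m$. Join every pair of each of the following types by an edge of the given length:
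\[
\begin{array}{c|ccccccc}
\text{type} & uU & vV & vU & uq & qW & qZ & ZZ\\ \hline
\text{length} & 1 & 1 & 4t & 7 & 6t & 6Ct^2 & 1/m
\end{array}
\]
Let $\X$ be the vertex set with the shortest-path metric, $K=\{u,v\}$, and $P=\X\setminus\{u\}$. Since $|P|=4k-m+2$, we have $2^{i_*}=2k$.

The diameter stays bounded as $m\to\infty$, so any $O(m)$ neighbors contribute negligibly to $d_{P,k}$ and $d_{P,2k}$. This gives the following limits:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
 & u & v & U\cup V & q & W & Z\\ \hline
d(\cdot,K) & 0 & 0 & 1 & 7 & 13 & 6C+7\\
d_{P,k} & 1 & 1 & 2 & 6 & 12 & 6C+6\\
d_{P,2k} & \sqrt{37/2} & \sqrt{17/2} & \sqrt{29/2} & 6 & 12 & 6C+6
\end{array}
\]
For large $m$, Conditions 1--3 therefore hold for $k$ with some $\epsilon_k=1+o(1)$, and Conditions 1 and 3 hold for $2k$ with $\epsilon_{2k}=5$.

Consider a round applied to $P$ with parameter $\ell$, a power of two with $2m\le\ell\le2k$. For $\ell\le k$, the limits of $d_{P,\ell}$ outside $Z$ are those of $d_{P,k}$, uniformly in $\ell$, while $d_{P,\ell}\ge6Ct^2/\sqrt2$ on $Z$. Together with the last row of the table, this shows that for every such $\ell$ the scan visits $v$, then $U\cup V$, then $q$, and then the rest.

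The point $v$ is selected. Every point of $U\cup V$ is rejected, because it lies within $4t$ of $v$ and its $\ell$-distance is at least $2\sqrt{1-1/\ell}>2t$. Next,
\[
6t^2\le d_{P,\ell}(q)=6t\sqrt{1-1/\ell}<6t
\qquad\text{and}\qquad
d(q,v)=8+4t>12t.
\]
So $q$ is selected. Its resampling ball has radius at least $6Ct^2$ and contains all of $P$.

Thus these rounds delete nothing, and $P_j=P$ for $j=\log_2m$. Any $z\in Z$ has $r_j(z)\le1/m$, so Lemma~\ref{lem:potential} gives $d(z,P_0)\le F_j(z)\le3/m$. Consequently
\[
\delta_H(P_0,K)\ge6Ct^2+7-3/m=(6C+7-o(1))\,\epsilon_k.\qedhere
\]
\end{proof}

\end{document}
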